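# When a community surpasses its sources: frequency boosting on networks of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learner of Mandelshtam and Komarova boosts the more frequent of two forms produced by a fixed source. We study a community of such learners, with any number of forms, who start from independent, identically distributed states and listen to one another in synchronous rounds. Suppose that an infinite, well-mixed community converges to a certain form. We prove that on every connected graph of minimum degree $d$ and maximum degree less than $\Delta$, the community adopts the same form with probability at least $1-\Delta^Ce^{-cd}$. The constants depend only on the learner and the initial distribution. In particular, they do not depend on the size of the population or on its bottlenecks. If the increment of learning is small enough, in terms of the number of forms and the lead of the most frequent one, then the most frequent form is the one adopted, even when its frequency is far below one half. For a form that leads all the others combined, in the sense of stochastic order, two units of memory suffice, and we obtain an error exponent of optimal order. The results extend to weighted, directed networks, with a factor that measures inequality of influence.

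## 1 Introduction

Children who learn from inconsistent speakers often become more consistent than those speakers. The deaf child Simon did this alone, with his parents as his only source (Singleton & Newport, 2004), and the effect has been reproduced with artificial languages (Hudson Kam & Newport, 2009). Its best-known occurrences are collective. Nicaraguan Sign Language was created by children who were each other's sources (Senghas & Coppola, 2001). For colonial dialects, Trudgill (2004) argued that the result of such mixing is predictable: the variant that was most common among the founders survives.

Mandelshtam & Komarova (2014) modeled the individual effect by a reinforcement learner with no preference for any form. They proved that it boosts the more frequent of two forms, and gave numerical evidence for three forms. Rische & Komarova (2016) and Ma & Komarova (2017) studied related learners. For communities, a standard model is that of Baxter et al. (2006), whose neutral speakers match frequencies. There the final form remains random, and the time needed to reach it grows too quickly with the population to support Trudgill's account (Baxter et al., 2009). Dall'Asta & Castellano (2007) observed that giving counters to imitating agents changes their collective behavior on a lattice.

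The closest rigorous results concern agents who poll several neighbors and follow the majority. The initial majority is known to win on expanders (Cooper et al., 2014; Shimizu & Shiraga, 2020), on suitable locally tree-like graphs (Abdullah & Draief, 2015), and on $n$-vertex graphs of minimum degree $n^{\Omega(1/\log\log n)}$ (Kang & Rivera, 2019). Mossel et al. (2014) treat monotone rules followed by a vote, on networks with large symmetry classes. They also give a network with hubs on which the vote fails.

A large speech community need not have any of these properties. If everyone has $d$ acquaintances and the population is much larger than exponential in $d$, some groups will settle on a rarer form by chance. Such local dialects can persist and compete long after the initial frequencies have been forgotten. Moreover, with three or more forms the learner is not monotone: hearing a form more often can lower its weight at a later time.

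In this paper we show that the outcome is predictable all the same. We assume synchronous rounds and independent, identically distributed initial states. On graphs with large minimum degree $d$ and maximum degree $e^{o(d)}$, the following statements hold with probability $1-e^{-\Omega(d)}$, whatever the size of the population.

1. With two forms, a form that leads in the sense of stochastic order becomes the language of the whole community. This holds for every learner with at least two units of memory (Theorem 3.6).
2. With any number of forms and at least two units of memory, if the infinite well-mixed community converges to a form, then the network adopts that form (Theorem 3.9).
3. If the memory is large enough in terms of the number of forms and the initial lead, then the most frequent form is adopted (Theorem 3.10).

Section 2 defines the model. Section 3 contains the theorems and their proofs. Section 4 relates them to Simon and to the formation of new languages, and Section 5 concludes.

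## 2 The learning algorithm in a community

### 2.1 A single learner

A rule has $M\ge2$ forms. The state of a learner is a vector $X=(X_1,\dots,X_M)$ of nonnegative integers with sum $N$. The learner utters form $i$ with probability $X_i/N$. When it hears form $j$, every other nonzero coordinate passes one unit to $X_j$.

This is the algorithm of Mandelshtam & Komarova (2014), with weights measured in units of $1/(M-1)$, so that $N=L(M-1)$ in their notation. Large $N$ means a small increment of learning. We assume throughout that $N\ge2$.

We call a learner *pure in form $i$* if $X_i=N$. A learner who hears the same form $N$ times in a row is pure in it.

For $M=2$, one coordinate is a *counter* on $\{0,\dots,N\}$. It is updated by an input $\zeta\in\{0,1\}$ according to
$$J(i,1)=\min(i+1,N),\qquad J(i,0)=\max(i-1,0).$$
If the inputs are independent Bernoulli($r$) variables, the stationary weights are proportional to $\rho^{\,j}$, where $\rho=r/(1-r)$. Let $P(r)$ be the stationary mean divided by $N$. Then
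$$P(r)<r\quad(0<r<\tfrac12),\qquad P'(0)=\frac1N<1,\qquad P'(\tfrac12)=\frac{N+2}{3}>1. \tag{1}$$
The first statement is the boosting theorem of Mandelshtam and Komarova. It holds because $P(r)-r$ has the sign of $\sum_{j=1}^N(2j-N-1)\rho^{\,j}$. The other two follow by differentiation.

### 2.2 Formulation of the model

The community is a finite set $V$ of at least two learners, with an irreducible stochastic matrix $A$. In every round, each learner $v$ independently chooses a speaker $u$ with probability $A(v,u)$ and hears a fresh utterance from $u$. All learners then update. The initial states are independent with a common law $\mu$.

Three parameters of the network appear in the results.

- $d=1/\max_{v,u}A(v,u)$. No one gives more than $1/d$ of their attention to one speaker.
- $\kappa=\max_v\pi_v$, where $\pi A=\pi$ and $\min_v\pi_v=1$. This measures inequality of influence.
- $\Delta$ is one plus the maximum degree of the graph that joins distinct $u,v$ when $A(u,v)+A(v,u)>0$. Distances refer to this graph. A ball of radius $R$ has at most $\Delta^R$ members.

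If learners listen uniformly to their neighbors in a connected graph, then $d$ is the minimum degree and $\kappa\le\Delta$.

We will estimate
$$\operatorname{Err}(t)=\max_v\big(1-\mathbb E X_{v,1}(t)/N\big),$$
the largest probability that a learner utters a form other than 1 at time $t$.

The *well-mixed community* is the following deterministic recursion. Put $\mu_0=\mu$, and let $\nu(t)$ be the mean of $X/N$ under $\mu_t$. Then $\mu_{t+1}$ is the law of a learner drawn from $\mu_t$ after it hears an independent form with law $\nu(t)$.

**Lemma 2.1.** *In a finite community, almost surely all learners eventually become pure in the same form. The probability that this is not form 1 equals $\lim_t\operatorname{Err}(t)$.*

**Proof:** Unanimous states are absorbing, so it suffices to show that one of them can be reached from every state. Either now or after one round, some learner $v$ has $X_{v,i}\ge2$ for some $i$. From then on, let every learner who can hear $i$ do so. This has positive probability for any finite number of rounds.

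We have $X_{v,i}>0$ at two consecutive times. Suppose that $X_{v,i}>0$ at $k\ge2$ consecutive times. Following a closed walk through $v$, we see that $v$ later hears $i$ in $k$ consecutive rounds. It then holds at least two units of $i$, so $X_{v,i}>0$ at $k+1$ consecutive times. Once $k\ge|V|+N$, there are $N$ consecutive rounds in which everyone hears $i$. ∎

### 2.3 Reduction to counters

For $w\in\{0,\dots,N\}^V$ put $p_v(w)=\sum_uA(v,u)w_u/N$. Let $U_{v,t}$ be independent and uniform on $[0,1]$. The *counter chain* is
$$W_v(t+1)=J\big(W_v(t),\ \mathbf 1\{U_{v,t}<p_v(W(t))\}\big). \tag{2}$$
It is increasing in its initial state and decreasing in the $U_{v,t}$.

Hearing form 1 lowers $N-X_{v,1}$ by at least one, unless it is already zero. Hearing another form raises it by at most one. Use $U_{v,t}$ to decide whether $v$ hears a form other than 1. Then the inequalities $N-X_{v,1}\le W_v$, once true for all $v$, remain true. It is therefore enough to bound a counter chain.

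We use two standard facts. Harris's inequality (Harris, 1960) says that an increasing event and a decreasing event of independent real variables are negatively correlated. Hoeffding's inequality (Hoeffding, 1963) gives, for independent $\xi_u\in[0,1]$,
$$\mathbb P\Big(\sum_uA(v,u)(\xi_u-\mathbb E\xi_u)>x\Big)\le e^{-2x^2d}, \tag{3}$$
since $\sum_uA(v,u)^2\le1/d$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the network or on $t$.

## 3 Properties of the community

### 3.1 From a finite time to all times

We do not follow the competition between local dialects. Instead we show that, after a short time, there is room in the community for $k$ disjoint copies of the minority. At most one of them can take over, so each has probability at most $1/k$ of doing so. This use of disjoint copies is familiar from the theory of intersecting families.

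**Lemma 3.1.** *Counter chains $W^1,\dots,W^k$ with $\sum_iW^i_v(0)\le N$ for all $v$ can be coupled so that this inequality holds at all times.*

**Proof:** The inequality gives $\sum_ip_v(W^i)\le1$. Independently for each $v$, we can therefore arrange that at most one chain receives input 1. If one does, its counter rises by at most one, and every other positive counter at $v$ falls by one. If there is no other positive counter, the sum is at most $N$ anyway. ∎

We will obtain disjoint copies by conditioning, as in the model of Widom & Rowlinson (1970). Conditioning makes each copy smaller, and we compensate for this in advance.

Call an initial state *seeded with range $m$* if it is an increasing function of finitely many independent Bernoulli variables, the *seeds*, each of which affects at most $m\ge1$ coordinates. Fix $0<\theta\le0.01$. The *biased chain* $W^\theta$ is defined by two changes. Every seed probability $b$ becomes $\min(1,e^\theta b)$, and $p_v$ in (2) becomes $p^\theta_v=\min(1,e^\theta p_v)$. The biased chain is also monotone.

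Put $\varphi(j)=\min(j,N-\frac12)$. Call a positive function $h$ *$a$-regular* if
$$|\log h(w)-\log h(w')|\le a\,\pi_u\,\varphi(|w_u-w'_u|)$$
whenever $w$ and $w'$ differ only at $u$.

**Lemma 3.2.** *If $h$ is $a$-regular and $2\kappa a\le\theta$, then $w\mapsto\mathbb E[h(W^\theta(1))\mid W^\theta(0)=w]$ is $1.8a$-regular.*

**Proof:** Let $w,w'$ differ only at $u$, by $j\ge1$. First change the state at $u$ while keeping all input probabilities fixed. The updated states differ only at $u$, by at most $\min(j,N-1)$. So the logarithm of the expectation changes by at most $a\pi_u\min(j,N-1)$.

Next change the input probabilities one at a time. As a function of the probability $x$ at $v$, the expectation has the form $(1-x)G_0+xG_1$, where
$$|\log(G_1/G_0)|\le a\pi_v\varphi(2)\le\theta .$$
Its logarithmic derivative is at most $e^{a\pi_v\varphi(2)}-1\le e^\theta a\pi_v\varphi(2)$ in absolute value. The probability at $v$ changes by at most $e^\theta A(v,u)j/N$. Since $\pi A=\pi$, the two changes together contribute at most
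$$e^{2\theta}a\pi_u\big[\min(j,N-1)+\varphi(2)j/N\big].$$

The bracket is at most $\frac74\varphi(j)$. For $j<N$ this follows from $\varphi(2)/N\le\frac34$. For $j=N=2$ it reads $\frac52\le\frac{21}8$. For $j=N\ge3$ it reads $N+1\le\frac74(N-\frac12)$. Finally, $\frac74e^{0.02}<1.8$. ∎

**Proposition 3.3.** *Let $W(0)$ be seeded with range $m$. Suppose that $\mathbb P(W^\theta_v(T)>0)\le q$ for all $v$, where $q>0$. Then for all $v$ and all $t\ge T$,*
$$\mathbb EW_v(t)/N\le 2\kappa mN\theta^{-1}\,1.8^T q .$$

**Proof:** Put $a_i=\theta(\kappa mN)^{-1}1.8^{-i}$ and $k=1+\lfloor a_T/(2q)\rfloor$. It suffices to prove $\mathbb EW_v(t)/N\le1/k$, and we may assume $k\ge2$.

Take $k$ independent biased chains, and let $S_1,\dots,S_k$ be their supports at time $T$. For $F\subseteq V$, let $Z(F)$ be the probability that $S_2,\dots,S_k$ are pairwise disjoint and avoid $F$. This event is decreasing in the seeds and in the variables $-U$. Each event $\{u\in S_i\}$ is increasing. Harris's inequality therefore gives
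$$Z(F)\ge(1-q)^{(k-1)|V|}>0,\qquad 0\le Z(F)-Z(F\cup\{u\})\le(k-1)q\,Z(F).$$
Since $1-(k-1)q\ge1-a_T/2\ge e^{-a_T}$, the function $h_T(w)=Z(\operatorname{supp}w)$ is $a_T$-regular. By Lemma 3.2,
$$h_i(w)=\mathbb E[h_T(W^\theta(T))\mid W^\theta(i)=w]$$
is $a_i$-regular for $0\le i\le T$.

Now condition on $S_1,\dots,S_k$ being pairwise disjoint. The law of the first chain is reweighted by $h_T$. Thus its seeds have the biased product law, reweighted by $h_0$ of the initial state. Given the past, its inputs in round $i$ have the biased product law, reweighted by $h_{i+1}$ of the resulting state. Flipping one seed changes the logarithm of the weight by at most $a_0\kappa mN=\theta$. Flipping one input changes it by at most $2\kappa a_{i+1}\le\theta$.

Consider one of these variables, with unbiased probability $b$, and condition on the others drawn at the same stage. If $e^\theta b\ge1$, it equals 1 surely. Otherwise its odds of being 1 are at least
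$$e^{-\theta}\frac{e^\theta b}{1-e^\theta b}\ge\frac b{1-b}.$$
Revealing the variables one at a time shows that, at each stage, they dominate the unbiased product law. By monotonicity and induction on time, the conditioned first chain at time $T$ stochastically dominates $W(T)$. By symmetry, so does each of the $k$ chains.

The function $H(w)=\mathbb E[W_v(t)/N\mid W(T)=w]$ is increasing. By Lemma 3.1, its values on $k$ states with disjoint supports sum to at most 1. Taking expectations under the conditioned law gives $k\,\mathbb EH(W(T))\le1$. ∎

To use the proposition, we must show that the minority initially shrinks faster than $1.8^{-T}$. This is where frequency boosting enters.

### 3.2 A majority form

In this subsection the constants depend only on $N$. Let $0<\delta\le\frac12$ and $\varepsilon=10^{-4}$. Say that a law $\lambda$ on $\{0,\dots,N\}$ *leans to zero by $\delta$* if its mean is at most $(\frac12-\delta)N$ and it is stochastically dominated by its image under $j\mapsto N-j$.

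**Lemma 3.4.** *Let $\lambda$ lean to zero by $\delta$. There are numbers $r_t\le\frac12$ and a time $T_0\le C\log(1/\delta)$, with $r_t=\varepsilon$ for $t\ge T_0$, for which the following holds. A counter $Y$ started from $\lambda$, with independent Bernoulli($r_t$) inputs, satisfies*
$$\mathbb EY(t)/N\le r_t-4\eta_t,\qquad \eta_t=\begin{cases}c_0\delta,&t<T_0,\\ c_0,&t\ge T_0.\end{cases}$$
*Here $c_0\in(0,\varepsilon)$ depends only on $N$.*

**Proof:** Let $G_n(r)$ be the mean of a counter, divided by $N$, after $n$ Bernoulli($r$) inputs. We first check that $G_n\to P$ in $C^1[0,1]$, uniformly in the initial law.

The difference $G_{n+1}-G_n$ is the expectation of a function of $n+1$ inputs. This function is bounded by 1, and it vanishes if the last $n$ inputs contain $N$ equal ones in a row. A block of $N$ inputs is constant with probability at least $2^{-N}$, and fixing one input affects only one block. So the difference and its derivative are at most $2(n+1)(1-2^{-N})^{\lfloor n/N\rfloor-1}$ in absolute value. This is summable.

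For a symmetric initial law and $n\ge N$, we have $G_n(0)=0$ and $G_n(\frac12)=\frac12$. By (1), we can therefore fix $n$ and $\gamma>0$ so that, for every symmetric initial law,
$$G_n(r)\le r-2\gamma r(\tfrac12-r),\qquad 0\le r\le\tfrac12. \tag{4}$$
Define $r_t=\frac12-\delta2^{-n}/(2N)$ for $t<n$, and
$$r_t=\max\big\{\varepsilon,\ r_{t-n}-\gamma r_{t-n}(\tfrac12-r_{t-n})\big\}\qquad(t\ge n).$$
This sequence is nonincreasing. Until it reaches $\varepsilon$, the quantity $\frac12-r_t$ grows by a factor of at least $1+\gamma\varepsilon$ every $n$ steps. Let $T_0$ be $n$ plus the first time at which $r_t=\varepsilon$.

Let $Y^*$ be a counter with fair inputs, started from the average of $\lambda$ and its mirror image. Its law is always symmetric, and it dominates $Y$. For $t\ge n$, apply (4) from time $t-n$. This gives
$$r_t-\mathbb EY(t)/N\ge\gamma\varepsilon(\tfrac12-r_{t-n}),$$
which has the required size.

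For $t<n$, couple the initial values so that $Y(0)\le Y^*(0)$. They differ with probability at least $\delta$. As $N\ge2$, two distinct counter values remain distinct under at least one of the two inputs. So even if $Y$ received the same fair inputs as $Y^*$, its mean would be at most $N/2-\delta2^{-t}$. Hence $r_t-\mathbb EY(t)/N\ge\delta2^{-n}/(2N)$. ∎

**Proposition 3.5.** *Let $\lambda$ lean to zero by $\delta$, and put $\eta=c_0\delta$ and $\theta=\eta/(4N)$. Let $W(0)$ be seeded with range $m$. Suppose that for each $v$, with probability at least $1-\beta$,*
$$\sum_uA(v,u)\mathbf 1\{W^\theta_u(0)\ge j\}\le\lambda([j,N])+\eta\qquad(1\le j\le N). \tag{5}$$
*Put $b=\beta+e^{-2\eta^2d}$. Then for all $v$ and $t$,*
$$\mathbb EW_v(t)/N\le\kappa m\,e^{C\log^2(1/\delta)}\max(e^{-ct},b^{\,c}).$$

**Proof:** We may assume $b<1$. Say that $v$ *fails* at time $t$ if $p_v^\theta(W^\theta(t))>r_t$. Let $f_t$ be the maximum over $v$ of the probability that $v$ fails at some time up to $t$, with $f_{-1}=0$.

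Let $Y_u$ be the counter started at $W_u^\theta(0)$ with inputs $\mathbf 1\{U_{u,t}<r_t\}$. Given the initial state, these counters are independent. If $u$ has not failed before time $t$, then $W^\theta_u(t)\le Y_u(t)$. Since $p^\theta_v\le p_v+\eta$,
$$p^\theta_v(W^\theta(t))\le\eta+\sum_uA(v,u)\frac{Y_u(t)}N+\sum_uA(v,u)\mathbf 1\{u\text{ failed before }t\}.$$

The conditional mean of $Y_u(t)/N$ is an increasing function of $Y_u(0)$ with values in $[0,1]$. Summation by parts shows that, on the event (5), the first sum has conditional mean at most $r_t-4\eta_t+\eta$.

So a failure of $v$ at time $t$ requires one of three things: (5) is false, or the first sum exceeds its conditional mean by more than $\eta_t$, or the second sum exceeds $\eta_t$. By (3) and Markov's inequality,
$$f_t\le(1+1/\eta_t)f_{t-1}+b.$$
Consequently
$$f_t\le b\prod_{i\le t}(3/\eta_i)\le b\,e^{C\log^2(1/\delta)+Ct}. \tag{6}$$

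Put $\psi(0)=0$ and $\psi(j)=100^{\,j-1}$ for $j\ge1$. Let $g_t=\max_v\mathbb E\psi(W^\theta_v(t))$. Suppose $t\ge T_0$. If $v$ does not fail at time $t$, its input probability is at most $10^{-4}$, and so
$$\mathbb E\big[\psi(W^\theta_v(t+1))\mid W^\theta(t)\big]\le p^\theta_v(W^\theta(t))+0.02\,\psi(W^\theta_v(t)).$$
Also $\mathbb Ep^\theta_v(W^\theta(t))\le e^\theta g_t/N\le0.51g_t$, because $j\le\psi(j)$ and $N\ge2$. Hence
$$g_{t+1}\le0.53g_t+100^Nf_t\qquad(t\ge T_0).$$
It follows that
$$\mathbb P(W^\theta_v(T)>0)\le100^N\big(0.53^{\,T-T_0}+3f_T\big).$$
This bound is trivially true for $T<T_0$ as well.

Since $1.8\times0.53<0.96$, Proposition 3.3 and (6) give, for every $T\le t$,
$$\mathbb EW_v(t)/N\le\kappa m\,e^{C\log^2(1/\delta)}\big(0.96^T+be^{C_1T}\big),$$
where $C_1$ depends only on $N$. Take $T=\min\{t,\lfloor\log(1/b)/(2C_1)\rfloor\}$. ∎

We can now treat a form that leads all the others combined.

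**Theorem 3.6.** *Let $M,N\ge2$ and $0<\delta\le\frac12$. Suppose that under $\mu$ the variable $X_1$ stochastically dominates $N-X_1$, and that $\mathbb EX_1/N\ge\frac12+\delta$. Then on every network and at all times,*
$$\operatorname{Err}(t)\le\kappa\exp\big(C\log^2(1/\delta)-c\min\{t,\delta^2d\}\big),$$
*where $c,C$ depend only on $N$.*

The domination hypothesis follows from the condition on the mean if all learners start pure, or if they all start in the same state.

**Proof:** The law $\lambda$ of $N-X_1$ leans to zero by $\delta$. Give each learner $N$ seeds, the $j$th having probability $\lambda(j)/\lambda([0,j])$, with $0/0=1$. Let $W_v(0)$ be the largest index of a seed equal to 1, or zero if there is none. These values are independent with law $\lambda$, and they are seeded with range 1.

Biasing changes the law of each coordinate by at most $2N\theta=\eta/2$ in total variation. By (3), condition (5) holds with $\beta=Ne^{-\eta^2d/2}$. Apply Proposition 3.5. ∎

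The order $\delta^2d$ of the exponent cannot be improved.

**Proposition 3.7.** *Let $M=2$, $|V|=d$ and $A\equiv1/d$. Let each learner start pure in form 1 with probability $\frac12+\delta$, and pure in form 2 otherwise, where $0<\delta\le\frac14$. Then form 2 is adopted with probability at least $\frac14e^{-5\delta^2d}$.*

**Proof:** Let $Q_+$ and $Q_-$ be the laws of the initial configuration for biases $\delta$ and $-\delta$. The final form is a randomized test between them, and by symmetry its two error probabilities are equal. By the Cauchy–Schwarz inequality, their sum is at least
$$\sum\min(Q_+,Q_-)\ge\tfrac12\Big(\sum\sqrt{Q_+Q_-}\Big)^2=\tfrac12(1-4\delta^2)^d\ge\tfrac12e^{-5\delta^2d}.\qquad∎$$

### 3.3 Any number of forms

If form 1 starts below one half, we cannot merge its competitors into a single counter at time zero, since the merged form would be the more frequent one. The early rounds must be analyzed with all $M$ forms. This process is not monotone, so Harris's inequality is unavailable.

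The next lemma restores monotonicity. It covers the places where the early rounds go wrong by balls with independent centers. It is related to the theorem of Liggett et al. (1997) on domination by product measures, and its proof adapts the induction in the local lemma of Erdős & Lovász (1975). Direct domination can require a density of $p^{1/D}$, whereas covering needs only $O(Dp)$.

**Lemma 3.8.** *Consider a graph on $V$ whose closed neighborhoods $\Gamma(v)$ have at most $D$ members. Let $S\subseteq V$ be random. Suppose that each event $\{v\in S\}$ has probability at most $p$ and is independent of $S\setminus\Gamma(v)$. Then $S$ can be coupled with a set $I$, which contains each vertex independently with probability $\min(1,8Dp)$, so that*
$$S\subseteq\Gamma(I):=\bigcup_{v\in I}\Gamma(v).$$

**Proof:** We may assume that $z=4Dp$ lies in $(0,\frac12)$. Let $\mathbb P_z$ be the product law of density $z$ on sets $I$, and define
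$$h(S)=\frac1{\mathbb P_z(S\subseteq\Gamma(I))},\qquad Q(F)=\mathbb E\big[h(S)\mathbf 1\{S\cap F=\emptyset\}\big].$$
The set $I$ covers $S$ if it contains $v$ and covers $S\setminus\Gamma(v)$. These two events are independent under $\mathbb P_z$. Thus
$$h(S\setminus\Gamma(v))\le h(S)\le z^{-1}h(S\setminus\Gamma(v)). \tag{7}$$

We claim that for all $F$ and $v$,
$$Q(F\cup\{v\})\ge\Big(1-\frac1{2D}\Big)Q(F). \tag{8}$$
We use induction on $|F|$. Put $F_0=F\setminus\Gamma(v)$. By (7) and the independence hypothesis,
$$Q(F)-Q(F\cup\{v\})\le z^{-1}\mathbb E\big[h(S\setminus\Gamma(v))\,\mathbf 1\{v\in S,\ S\cap F_0=\emptyset\}\big]\le\frac pzQ(F_0)=\frac{Q(F_0)}{4D}.$$
Adding the elements of $F\setminus F_0$ one at a time, the induction hypothesis gives $Q(F)\ge(1-\frac1{2D})^DQ(F_0)\ge Q(F_0)/2$. This proves (8).

Given $S$, draw $I'$ from $\mathbb P_z$ conditioned on covering $S$. Then
$$\mathbb P(I'=y)=\mathbb P_z(y)\,Q(V\setminus\Gamma(y)).$$
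Adding a vertex to $y$ removes at most $D$ points from $V\setminus\Gamma(y)$. By (8), it multiplies the last factor by at most 2. So, given the rest of $I'$, the odds that $v\in I'$ are at most $2z/(1-z)$, and the probability is at most $2z$. Hence $I'$ can be enlarged to a set $I$ with the product law of density $2z$. ∎

The following theorem says that the network selects the same form as the well-mixed community.

**Theorem 3.9.** *Let $M,N\ge2$, and suppose that $\nu_1(t)\to1$ in the well-mixed community started from $\mu$. There are constants $c,C$, depending only on $M$, $N$ and $\mu$, such that on every network and at all times,*
$$\operatorname{Err}(t)\le\kappa\,\Delta^C e^{-c\min\{t,d\}}.$$
*In particular, form 1 is adopted with probability at least $1-\kappa\Delta^Ce^{-cd}$.*

**Proof:** *Step 1: each neighborhood initially follows the well-mixed community.* Let $\hat\mu_{v,t}$ be the empirical law of the states $X_u(t)$, with weights $A(v,u)$. We claim that for fixed $t$ and $x>0$,
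$$\mathbb P\big(\|\hat\mu_{v,t}-\mu_t\|_{TV}>x\big)\le C_{t,x}\,e^{-c_{t,x}d}. \tag{9}$$
For $t=0$, apply (3) to each of the finitely many states.

Assume (9) at time $t$, for all $x$. Call $u$ *accurate* if $\|\hat\mu_{u,t}-\mu_t\|_{TV}\le x/4$. By (9) and Markov's inequality, the following holds except with probability exponentially small in $d$: the learner $v$ is accurate, and inaccurate learners receive at most $x/4$ of its attention. An accurate learner hears a form whose law is within $x/4$ of $\nu(t)$. On this event, therefore, the conditional mean of $\hat\mu_{v,t+1}$ is within $3x/4$ of $\mu_{t+1}$. The updates are conditionally independent, so (3) completes the induction.

*Step 2: covering the exceptions.* Put $\alpha=3^{-N}/8$. Fix $T_1$ so that $\mu_{T_1}(X_1<N)\le\alpha/2$, and let
$$S=\{v:\hat\mu_{v,T_1}(X_1<N)>\alpha\}.$$
By (9), $\mathbb P(v\in S)\le Ce^{-cd}$.

Realize the process using independent randomness attached to each learner: its initial state and the uniform variables that select the forms it hears. The event $\{v\in S\}$ depends only on the randomness within distance $T_1+1$ of $v$. Apply Lemma 3.8, taking $\Gamma(v)$ to be the ball of radius $R=2T_1+2$. Every point of $S$ is then within distance $R$ of a set $I$ that has a product law of density at most $\Delta^Ce^{-cd}$. We can take the pair $(S,I)$ to be independent of the uniform variables of rounds $T_1,T_1+1,\dots$.

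*Step 3: forgetting the early rounds.* For $0\le i<N$, give $u$ a *mark of type $i$* if $U_{u,T_1+i}<3^i\alpha$. Call $v$ *crowded* if, for some $i$, the learners with a mark of type $i$ receive more than $2\cdot3^i\alpha$ of its attention.

We claim the following for $0\le i<N$. If the ball of radius $i$ around $v$ contains no point of $S$ and no crowded learner, then
$$\sum_uA(v,u)\mathbf 1\{X_{u,1}(T_1+i)<N\}\le3^i\alpha. \tag{10}$$
Use induction on $i$. By the induction hypothesis, a learner $u$ with $A(v,u)>0$ can hear a form other than 1 in round $T_1+l$, for $l<i$, only if it has a mark of type $l$. A learner pure in form 1 stays so while it hears form 1. So the left side of (10) is at most $\alpha+\sum_{l<i}2\cdot3^l\alpha=3^i\alpha$.

Let $B$ consist of the marked learners, the learners within distance $N$ of a crowded learner, and the learners within distance $R+N$ of $I$. By (10), a learner outside $B$ hears form 1 in all $N$ of these rounds. Hence
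$$N-X_{v,1}(T_1+N)\le N\mathbf 1_B(v)\qquad\text{for all }v.$$
The state $N\mathbf 1_B$ is seeded with range $\Delta^{R+N}$. Its seeds are the marks and the indicators of membership in $I$. It is independent of the uniform variables of later rounds.

*Step 4: conclusion.* Bias these seeds, which multiplies their probabilities by at most $1.02$. Learners are marked independently, each with probability at most $1/8$. By (3), marked learners receive more than $3/16$ of the attention of $v$ with probability at most $e^{-cd}$.

Also by (3), a learner is crowded with probability at most $Ne^{-cd}$. So a given learner lies in the other two parts of $B$ with probability at most $\Delta^Ce^{-cd}$. By Markov's inequality, these parts receive more than $1/16$ of the attention of $v$ with probability at most $\Delta^Ce^{-cd}$. Here we use $\Delta\ge2$ to absorb constant factors.

Thus (5) holds with $\lambda(0)=\frac34$, $\lambda(N)=\frac14$, $\delta=\frac14$ and $\beta=\Delta^Ce^{-cd}$. Apply Proposition 3.5 to the counter chain started from $N\mathbf 1_B$ at time $T_1+N$. This proves the bound for $t\ge T_1+N$. For earlier times it holds after increasing $C$. The last assertion follows from Lemma 2.1. ∎

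### 3.4 The most frequent form wins

It remains to identify the form that the well-mixed community selects.

**Theorem 3.10.** *Let $\delta>0$. Suppose that $\nu_1(0)\ge\nu_j(0)+\delta$ for all $j\ne1$, and that $N\ge10^6M^7\delta^{-3}$. Then $\nu_1(t)\to1$. Consequently, every network adopts form 1 with probability at least $1-\kappa\Delta^Ce^{-cd}$, where $c,C$ depend only on $M$, $N$ and $\mu$.*

**Proof:** Let $X(t)$ be one learner, started from $\mu$, who hears independent forms $\xi_t$ with laws $\nu(t)$. Its law at time $t$ is $\mu_t$. If $K_t\in[1,M]$ is its number of nonzero coordinates, then
$$X_i(t+1)-X_i(t)=K_t\mathbf 1\{\xi_t=i\}-\mathbf 1\{X_i(t)>0\}. \tag{11}$$

Put $\ell=\lceil8N/\delta\rceil$ and $t_1=3M\ell\le27MN/\delta$. Define martingales $Z_i$ and an error term $\Xi$ by
$$Z_i(t)=\sum_{s<t}K_s\big(\mathbf 1\{\xi_s=i\}-\nu_i(s)\big),\qquad \Xi=1+4\max_{i,\ t\le t_1}|Z_i(t)|.$$
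We have $\sum_i\mathbb EZ_i(t_1)^2\le M^2t_1$. Doob's inequality and the hypothesis on $N$ give
$$\mathbb E\,\Xi\le9M\sqrt{t_1}\le\frac{\delta N}{20M^2}. \tag{12}$$

*The lead persists.* Let $t\le t_1$, and assume that $\nu_1(s)-\nu_j(s)\ge\delta/2$ for all $s<t$ and $j\neq1$. Fix $a\le b\le t$ and $j\ne1$. Let $\tau$ be the last time in $[a,b]$ at which $X_j=0$, or $\tau=a$ if there is none. In either case $X_j(\tau)\le X_j(a)$. Since $X_j>0$ on $(\tau,b]$, summing (11) gives
$$X_j(b)-X_j(\tau)\le X_1(b)-X_1(\tau)+\Xi-\tfrac\delta2(b-\tau). \tag{13}$$

Let $b'$ be a time at which $X_1$ is smallest on $[a,b]$. Applying (13) on $[a,b']$ shows that $X_j(b')-X_j(a)\le\Xi$ for every $j\ne1$. The coordinates have constant sum, so $X_1\ge X_1(a)-(M-1)\Xi$ throughout $[a,b]$. Substituting this into (13) gives
$$X_j(b)-X_j(\tau)\le X_1(b)-X_1(a)+M\Xi. \tag{14}$$

Take $a=0$ and $b=t$, use $X_j(\tau)\le X_j(0)$, and take expectations. By (12),
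$$\nu_1(t)-\nu_j(t)\ge\delta-M\,\mathbb E\,\Xi/N\ge\delta/2.$$
By induction on $t$, the lead is at least $\delta/2$ up to time $t_1$. So (13) and (14) hold for all $a\le b\le t_1$.

*The other forms shrink.* Write $W=N-X_1$. Suppose that $\Xi\le N$ and $b-a=\ell$. By (13), $b-\tau\le6N/\delta<\ell$. Hence $\tau>a$ and $X_j(\tau)=0$. Summing (14) over $j\ne1$ and rearranging gives
$$W(b)\le(1-1/M)W(a)+M\Xi.$$
After $3M$ such intervals,
$$W(t_1)\le e^{-3}N+M^2\Xi.$$
This is also true when $\Xi>N$. By (12), the quantity $r(t)=\mathbb EW(t)/N=1-\nu_1(t)$ satisfies $r(t_1)\le\frac18$.

*They disappear.* Suppose that $r\le\frac14$ on $[t_1,t)$. The map $J(\cdot,\zeta)$ is increasing and does not increase distances. So $W(t)$ is at most $W(t_1)$ plus a counter started from zero with Bernoulli($\frac14$) inputs. The mean of this counter is at most its stationary mean, which is at most $\frac12$. Thus $r(t)\le\frac18+\frac1{2N}\le\frac14$. By induction, $r(t)\le\frac14$ for all $t\ge t_1$.

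Let $\bar r=\limsup r(t)$. For any $r'\in(\bar r,\frac12)$, the process $W$ is eventually dominated by a counter with Bernoulli($r'$) inputs, so $\bar r\le P(r')$. By continuity, $\bar r\le P(\bar r)$. Since $\bar r\le\frac14$, (1) forces $\bar r=0$. The statement about networks now follows from Theorem 3.9. ∎

## 4 Applications: a school of Simons

Suppose that each child in a school has first learned a two-form rule at home, independently of the others, from parents who use form 1 with frequency $\nu\in(\frac12,1)$. In the stationary state of Mandelshtam & Komarova (2014), the probability that $X_1=j$ is proportional to $(\nu/(1-\nu))^j$. These weights increase with $j$, so Theorem 3.6 applies, with $\delta=\nu-\frac12$.

Each child alone remains somewhat inconsistent. Once the children listen only to each other, they eventually become completely consistent. When $d$ is large and $\log\kappa$ is small compared with $d$, they almost certainly agree on their parents' more frequent form. This form need not be the standard one. Simon's parents used a nonstandard sign for "vehicle" about 57% of the time, and the model predicts that such a community, raised on that input, would adopt it.

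The parents used the correct secondary-object handshapes only about 40% of the time. Mandelshtam and Komarova explained Simon's improvement by supposing that the remaining uses were divided among several rarer forms. Theorem 3.10 supports the same explanation for a community: when the increment of learning is small enough, a form only needs a lead over each competitor separately.

Boosting is essential to these conclusions. For $N=1$, a learner repeats the last form it heard. Every state is then a copy of the initial state of some founder, and $\operatorname{Err}(t)=1-\nu_1(0)$ at all times, on every network. For a majority form among pure speakers on a regular graph, one additional unit of memory makes the limiting error exponentially small in $d$.

The theorems also give a speed of convergence. The probability that someone is not pure in form 1 at time $t$ is at most $N|V|\operatorname{Err}(t)$. On a connected graph, $\kappa\le\Delta\le|V|$. So under the hypothesis of Theorem 3.9 there is a constant $C'$ with the following property. Every connected graph of minimum degree at least $C'\log|V|$ becomes unanimous in form 1 within $\lceil C'\log|V|\rceil$ rounds, with probability at least $1-1/|V|$. On sparser graphs the theorems still identify the winner, provided that $\Delta^Ce^{-cd}$ is small, but they do not bound the time needed for the last local dialect to vanish.

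## 5 Conclusions

We have shown that frequency boosting by individuals makes the language of a community predictable. If the well-mixed community converges to a form, then so does every network in which attention is widely spread and in which $\kappa$ and $\Delta$ are subexponential in $d$. The probability of an exception is exponentially small in $d$, with a bound that does not depend on the size of the population. For a sufficiently small increment of learning, the form adopted is the one that was initially most frequent. Under these assumptions, learners without a preference for any form produce the determinism proposed by Trudgill.

Several questions remain open. We have not shown that the well-mixed community selects a most frequent form of frequency below one half when $N$ is small. Any such result would pass directly to networks by Theorem 3.9. We also do not know how far the factors involving $\kappa$ and $\Delta$ can be reduced, and we have not treated asynchronous updates. The constants have not been optimized and are not suitable for fitting data.
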